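# Distributed constrained optimization with accelerated linear convergence and nearly minimal information storage

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper considers $M$ agents on a connected undirected graph that minimize the average of $\mu$-strongly convex, $L$-smooth functions over a common closed convex subset of $\mathbb R^n$. It asks how many bits an agent must keep from one gradient call or communication round to the next. Let $\kappa=L/\mu$, let $\chi$ be the inverse spectral gap, and let $R$ be a known bound on the scale of the problem. For every $\kappa$, a deterministic algorithm is designed that reaches accuracy $\varepsilon\le R$ with $O(\sqrt\kappa\log(\kappa MR/\varepsilon))$ gradient calls, $O(\sqrt{\kappa\chi}\log(\kappa MR/\varepsilon))$ rounds and $n\log_2(R/\varepsilon)+O(n\log(Mn\kappa\chi))$ bits per agent. Thus only one stored vector grows with the accuracy. A randomized final phase over a spanning tree, whose cost is polynomially bounded independently of $\varepsilon$, lowers the storage to $n\log_2(\sqrt\kappa R/\varepsilon)+12n+O(\log(Mn\kappa\chi))$ bits with success probability $0.9$. Conversely, if the constraint set contains the ball of radius $R$ and $\varepsilon\le R/8$, every algorithm with this guarantee and $T$ gradient calls per agent needs at least $n\log_2(\sqrt\kappa R/\varepsilon)-8n-\log_2(\sqrt\kappa MT)$ bits.

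**Keywords** constrained optimization, distributed algorithm, accelerated linear convergence, information storage, lower bound

## 1 Introduction

A distributed optimization algorithm consumes three resources at each agent: gradient evaluations, communication and storage. For smooth strongly convex problems the first two are well understood. This work concerns the third, and the overview below is confined to discrete-time first-order algorithms.

The distributed subgradient method [2] stores one vector per agent, but it needs decaying step-sizes for exact convergence and is then sub-linear. Linear convergence was obtained by adding a correction or tracking variable [3, 4], and was extended to set constraints in [5]. Recently, Liu et al. [1] combined implicit gradient tracking with an indirect projection. Their algorithm DCOAIGT stores two vectors $u_j,v_j$ per agent. Their main theorem gives linear convergence provided that $2L<(3-\rho_0)\mu$, where $1-\rho_0=1/\chi$ is the spectral gap. This condition forces $\kappa<3/2$.

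Other algorithms need no such condition. The proximal methods in [6, 7] converge linearly for every $\kappa$ with two or more stored vectors. Scaman et al. [8] proved that black-box procedures need $\Omega(\sqrt\kappa\log(1/\varepsilon))$ gradient calls and $\Omega(\sqrt{\kappa\chi}\log(1/\varepsilon))$ rounds, on worst-case graphs and in unrestricted dimension. These orders were attained in [9] without constraints, and by Ye and Chang [10] for composite problems. Both works store further vectors for acceleration.

Two vectors appear to be a barrier. By [11, Corollary 6], no linear, time-invariant, homogeneous algorithm with one state vector, and with one gradient and one exchange per iteration, solves the problem. Linearly convergent quantized algorithms [12, 13] shorten the messages but keep the local variables at full precision. The modulo technique of Lu and De Sa [14] shortens messages without extra memory, and it also leaves the local variables intact.

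Since one real number can encode two, storage is measured here in bits, following the centralized model of Woodworth and Srebro [15]. A vector held to accuracy of order $\varepsilon$ takes about $n\log_2(R/\varepsilon)$ bits, so a direct implementation of a two-vector method takes twice as many. The contributions are as follows.

(1) For the problem and graphs of [1], with arbitrary $\kappa$ and a known scale $R$, a deterministic algorithm attains the gradient and communication orders of [9, 10]. Its storage is that of one vector plus a number of bits independent of $\varepsilon$ (Theorem 1). These orders were known. What is new, to our knowledge, is that they are compatible with this storage.

(2) With randomization, a spanning tree and an additional cost independent of $\varepsilon$, the storage becomes $n\log_2(\sqrt\kappa R/\varepsilon)+12n$ plus a logarithmic term (Theorem 2).

(3) For constraint sets containing the ball of radius $R$, this is optimal up to 20 bits per coordinate and an additive term logarithmic in the parameters and in the number of gradient calls (Theorem 3). In particular, about $\frac12\log_2\kappa$ bits per coordinate are needed beyond those of the answer itself.

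Section 2 collects the preliminaries. Section 3 formulates the problem and presents the algorithms, theorems and analysis. Section 4 concludes, and Appendix A proves the supporting lemmas.

## 2 Preliminaries

### 2.1 Notations

The Euclidean norm and its induced matrix norm are written $\|\cdot\|$. Local vectors $x_1,\dots,x_M\in\mathbb R^n$ are stacked into $x\in\mathbb R^{Mn}$. Put $J=\frac1M\mathbf 1\mathbf 1^{\rm T}\otimes I_n$ and $\Pi=I-J$. The projection onto the constraint set $S_0$ is $P$, and it acts blockwise on stacked vectors. For $\Delta>0$, the map $Q_\Delta$ rounds each coordinate toward zero to a multiple of $\Delta$. It is odd and moves each coordinate by less than $\Delta$.

### 2.2 Graph theory

Let $\mathcal G$ be an undirected graph with $M\ge2$ nodes. Its weight matrix $W=[w_{ji}]$ has $w_{ji}>0$ if $i=j$ or $i,j$ are adjacent, and $w_{ji}=0$ otherwise. If $\mathcal G$ is connected and $W$ is doubly stochastic, then $\rho_0=\|W-\frac1M\mathbf 1\mathbf 1^{\rm T}\|<1$ [1, Lemma 1]. Set $\chi=1/(1-\rho_0)$. The symmetric doubly stochastic matrix $\bar W=[\bar w_{ji}]=(W+W^{\rm T})/2$ is supported on the same graph and satisfies $\|\bar W-\frac1M\mathbf 1\mathbf 1^{\rm T}\|\le\rho_0$.

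### 2.3 Convex analysis and residues

The projection is firmly non-expansive:
$$\|P(a)-P(b)\|^2\le\langle P(a)-P(b),a-b\rangle. \tag{1}$$
A convex function $f$ with $L$-Lipschitz gradient satisfies [16, Theorem 2.1.5]
$$\frac1{2L}\|\nabla f(b)-\nabla f(a)\|^2\le f(b)-f(a)-\langle\nabla f(a),b-a\rangle\le\frac L2\|b-a\|^2. \tag{2}$$
If $f$ is also $\mu$-strongly convex, then $a\mapsto a-\nabla f(a)/L$ is $(1-\mu/L)$-Lipschitz [1, Lemma 3].

Given a mesh $\Delta$ and a positive integer $K$, the *residue* of $q\in\Delta\mathbb Z^n$ is $[q]=(q/\Delta)\bmod K$, taken coordinatewise. The following observation was used for messages in [14].

**Lemma 1.** A point $q\in\Delta\mathbb Z^n$ is determined by $[q]$ and any reference point $b$ with $\|q-b\|<K\Delta/2$.

*Proof.* In each coordinate, distinct numbers with the same residue are at least $K\Delta$ apart. Hence $q$ is the candidate nearest to $b$. ∎

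## 3 Main results

### 3.1 Problem formulation

The problem is
$$\min_{s\in S_0}\ g(s)=\frac1M\sum_{j=1}^M g_j(s), \tag{3}$$
where $S_0\subseteq\mathbb R^n$ is nonempty, closed and convex, and only agent $j$ has access to $g_j$.

**Assumption 1.** Each $g_j$ is $\mu$-strongly convex and $L$-smooth on $\mathbb R^n$, with $0<\mu\le L$.

**Assumption 2.** The graph $\mathcal G$ is connected and $W$ is doubly stochastic.

Let $s^*$ be the unique solution of (3). Its optimality condition is equivalent to
$$s^*=P(s^*-\alpha_0\nabla g(s^*))\qquad\text{for every }\alpha_0>0. \tag{4}$$

**Assumption 3.** We have $0\in S_0$, and the agents know $R>0$ such that $\|s^*\|\le R$ and $\|\nabla g_j(0)\|\le LR$ for all $j$.

Assumption 3 fixes a scale and excludes no problem. Move the origin to a point of $S_0$. Strong convexity and optimality then give $\mu\|s^*\|^2\le-\langle\nabla g(0),s^*\rangle$, so any positive $R\ge\max_j\|\nabla g_j(0)\|/\mu$ is admissible.

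**Definition 1 (storage).** An algorithm with storage $B$ gives each agent a memory of $B$ bits, initially zero, and follows a prescribed sequence of slots of two kinds.

- In a *gradient call*, agent $j$ evaluates $\nabla g_j$ at one point determined by its memory. Its new memory is a function of the old memory and the answer.
- In a *round*, each agent sends its neighbors messages determined by its memory. Its new memory is a function of the old memory and the messages received.

An agent's output is a function of its final memory. All these functions may depend on $j$, the slot number, the public data $(\mathcal G,W,S_0,n,\mu,L,R,\varepsilon)$ and, for randomized algorithms, a random seed independent of the objectives.

As in [15], arithmetic inside a single slot is not charged. Everything carried to the next slot is charged, including any part of a gradient.

### 3.2 Distributed algorithms and main theorems

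The parameters are
$$\tau=\frac1{2\sqrt\kappa},\qquad \alpha=\frac\tau\mu,\qquad N=\lceil15\sqrt\chi\rceil,\qquad E=N^2M\sqrt{Mn},\qquad r_l=2\sqrt{\kappa M}\,R\Big(1-\frac\tau4\Big)^l.$$
Let $K$ be the smallest power of two with $K\ge2^{12}\kappa E$, so that $\log K=O(\log(Mn\kappa\chi))$. Let $\Delta_l$ be the integer power of two with
$$32\kappa E\Delta_l\le r_l<64\kappa E\Delta_l. \tag{5}$$

For $y\in N\Delta\mathbb Z^{Mn}$, define $\operatorname{Mix}_\Delta(y)=q(N)$, where $q(0)=0$, $q(1)=y/N$ and
$$q_j(t+1)=2q_j(t)-q_j(t-1)+\sum_{i=1}^M Q_\Delta\big(\bar w_{ji}(q_i(t)-q_j(t))\big),\qquad 1\le t<N. \tag{6}$$
This is an integer form of Chebyshev gossip, which was used for acceleration in [8, 9]. It is arranged so that rounding does not change the average.

**Algorithm 1.**

I. **Initialize:** $u_j(0)=v_j(0)=x_j(0)=0$. Throughout, $s_j(l)=P(u_j(l))$.

II. **Iterative rule:**
$$p_j(l)=(1-\tau)s_j(l)+\tau x_j(l)-\alpha\nabla g_j(x_j(l))-v_j(l), \tag{7a}$$
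$$y(l)=Q_{N\Delta_l}(p(l)),\qquad u(l+1)=\operatorname{Mix}_{\Delta_l}(y(l)), \tag{7b}$$
$$v(l+1)=v(l)+y(l)-u(l+1), \tag{7c}$$
$$z(l)=Q_{N\Delta_l}\big((1-\tau)x(l)+\tau s(l+1)+\tau(1-\tau)(s(l+1)-s(l))\big), \tag{7d}$$
$$x(l+1)=\operatorname{Mix}_{\Delta_l}(z(l)). \tag{7e}$$

III. **Storage:** agent $j$ keeps $u_j$, and only the residues of $v_j$, $x_j$ and the two current vectors in (6).

IV. **Output:** $s_j(l)$.

Steps (7a)–(7c) follow the implicit tracking and indirect projection of [1]; see also [6, 7]. Step (7d) is Nesterov's momentum in the form of [17], which has been combined with tracking in [10, 18]. Shrinking meshes appear in [12, 13].

The new element is item III. The variable $v_j$ has no digits below $\Delta_l$, because all its increments lie on the mesh. Its leading digits are redundant: $p_j(l)$ is close to $u_j(l)$, so (7a) recovers them from the gradient that is being evaluated anyway. Only a window of fixed length remains to be stored. The indirect projection makes this work when the constraint is active, since the single limit $u^*=s^*-\alpha\nabla g(s^*)$ determines both $s^*$ and $\nabla g(s^*)$.

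**Theorem 1.** Suppose that Assumptions 1–3 hold. Then Algorithm 1 satisfies
$$\|s_j(l)-s^*\|\le r_l=2\sqrt{\kappa M}\,R\Big(1-\frac1{8\sqrt\kappa}\Big)^l\qquad\text{for all }j\text{ and }l\ge0.$$
Iteration $l$ can be executed exactly with one gradient call, at most $30\sqrt\chi$ rounds, messages of $n\log_2K$ bits, and storage at most $n\log_2(r_0/r_l)+5n\log_2K$.

In particular, for $0<\varepsilon\le R$, all agents reach accuracy $\varepsilon$ within $T_\varepsilon=\lceil8\sqrt\kappa\ln(r_0/\varepsilon)\rceil$ gradient calls and $30\sqrt\chi\,T_\varepsilon$ rounds, with storage at most
$$n\log_2(R/\varepsilon)+6n\log_2K. \tag{8}$$

The second term of (8) can be almost removed by computing the last digits differently. Fix $0<\varepsilon\le R$ and a spanning tree rooted at agent 1. Put
$$\varepsilon_1=\min\{K^6\varepsilon,R\},\qquad \eta=16\varepsilon_1,\qquad \delta=\frac{\varepsilon}{5\sqrt{n\kappa}},\qquad T'=\Big\lceil n\kappa\ln\frac{50\eta^2}{\varepsilon^2}\Big\rceil.$$
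Let $F_j(a)=P(a)-\nabla g_j(P(a))/L$. Let $\operatorname{SR}(t)$ round $t$ at random to an adjacent multiple of $\delta$, with mean $t$ [19]. All roundings use independent randomness. Phase III below is a random coordinate fixed-point iteration in the sense of [20].

**Algorithm 2.**

I. If $\varepsilon_1<R$, run Algorithm 1 until $r_l\le\varepsilon_1$ and replace the memory by $a_j=Q_\delta((1-\beta)s_j(l)+\beta u_j(l))$, where $\beta=2/\sqrt\kappa$. Otherwise set $a_j=0$.

II. Coordinate by coordinate, every agent overwrites $a_j$ with $a_1$. Call the common vector $a$.

III. Repeat $T'$ times: draw $i\in\{1,\dots,n\}$ uniformly and replace the $i$th coordinate $a^{(i)}$ by
$$\operatorname{SR}\Big(\frac1M\sum_{j=1}^M\operatorname{SR}\big(F_j(a)^{(i)}\big)\Big). \tag{9}$$
Skip any update that would give $\|a\|>114R$.

IV. **Output:** $P(a)$.

Phases II and III are carried out with scalar residues sent along the tree, as specified in the proof.

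**Theorem 2.** Suppose that Assumptions 1–3 hold and $0<\varepsilon\le R$. With probability at least $0.9$, all agents in Algorithm 2 output a point of $S_0$ within $\varepsilon$ of $s^*$. Every run uses at most $T_\varepsilon+O(n\kappa\log K)$ gradient calls, at most $30\sqrt\chi\,T_\varepsilon+O(Mn\kappa\log K)$ rounds, and storage at most
$$n\log_2\frac{\sqrt\kappa R}{\varepsilon}+12n+O(\log K). \tag{10}$$
The implied constants are absolute.

**Theorem 3.** Let $S_0$ contain the ball $\{\|s\|\le R\}$, and let $0<\varepsilon\le R/8$. Consider an algorithm as in Definition 1, with storage $B$, $T\ge1$ gradient calls and any number of rounds. Suppose that on every problem satisfying Assumptions 1 and 3, the output of agent 1 is within $\varepsilon$ of $s^*$ with probability at least $0.9$. Then
$$B\ge n\log_2\frac{\sqrt\kappa R}{\varepsilon}-8n-\log_2(\sqrt\kappa MT). \tag{11}$$

**Remark 1.** For the number of gradient calls used in Theorem 2, the bounds (10) and (11) differ by $20n+O(\log K+\log\log(R/\varepsilon))$.

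**Remark 2.** The four residues in Algorithm 1 can be appended to $u_j$ as digits below $\Delta_l$. The whole state is then a single vector in $\mathbb R^n$ that converges linearly to $u^*$. This is consistent with [11], since the update is nonlinear and time-varying.

### 3.3 Convergence and storage analysis

In stacked expressions, $s^*$ and $u^*$ also denote their $M$-fold repetitions. The next two lemmas concern the recursions (6) and (7) as written, with nothing discarded. They are proved in Appendix A.

**Lemma 2.** Under Assumption 2, the vectors in (6) satisfy, for $0\le t\le N$,
$$q(t)\in\Delta\mathbb Z^{Mn},\qquad Jq(t)=\frac tNJy,\qquad \|\Pi q(t)\|\le\frac{\|\Pi y\|+E\Delta}{10}.$$

**Lemma 3.** Under Assumptions 1–3, for all $l\ge0$ we have $\|s(l)-s^*\|\le r_l$ and $\|u(l)-u^*\|\le7r_l$. Moreover, each of
$$\|x(l)-s^*\|,\quad\|z(l)-s^*\|,\quad\|p(l)-u^*\|,\quad\|y(l)-u^*\|,\quad\|u(l+1)-u^*\|$$
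is at most $6r_l$.

**Proof of Theorem 1.** The error bound is contained in Lemma 3. It remains to show that the data in item III suffice to execute (7).

By (5), $\Delta_l/\Delta_{l+1}\in\{1,2\}$. Lemma 2 and induction then show that $u_j(l)$, $v_j(l)$ and $x_j(l)$ lie in $\Delta_l\mathbb Z^n$. Also $13r_l<K\Delta_l/2$, so by Lemma 1 any reference point within $13r_l$ decodes a residue. Suppose that agent $j$ holds $u_j(l)$, $[v_j(l)]$ and $[x_j(l)]$.

*Gradient call.* The agent decodes $x_j(l)$ from the reference $s_j(l)=P(u_j(l))$, which is within $7r_l$, and queries $\nabla g_j(x_j(l))$. The point
$$(1-\tau)s_j(l)+\tau x_j(l)-\alpha\nabla g_j(x_j(l))-u_j(l)$$
differs from $v_j(l)$ by $p_j(l)-u_j(l)$, whose norm is at most $13r_l$. The agent therefore decodes $v_j(l)$ and computes $y_j(l)$. It replaces $[v_j(l)]$ by $[v_j(l)+y_j(l)]$, and stores $[q_j(0)]=0$ and $[q_j(1)]=[y_j(l)/N]$.

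*First mixing.* Since $\|\Pi y(l)\|\le6r_l$, Lemma 2 and (5) give $\|\Pi q(t)\|\le r_l$. Hence $\|q_i(t)-q_j(t)\|\le2r_l$. On receiving $[q_i(t)]$, agent $j$ decodes this difference with reference $0$ and evaluates (6) modulo $K$.

At the end of the last round, it decodes $u_j(l+1)$ from the reference $u_j(l)$, which is within $13r_l$. It decodes $x_j(l)$ as before and computes $z_j(l)$ and $[v_j(l+1)]$. It then overwrites $u_j(l)$ with $u_j(l+1)$ and initializes the second mixing.

*Second mixing.* Since $\|\Pi z(l)\|\le6r_l$, the same procedure yields $[x_j(l+1)]$. If the next mesh is half the present one, the next iteration begins by doubling the stored integers, modulo $K$ in the case of residues.

This uses one gradient call and $2(N-1)\le30\sqrt\chi$ rounds. At most four residues are held at any time, and they take $4n\log_2K$ bits.

Assumption 3 gives $\|\nabla g(s^*)\|\le2LR$, so each block of $u^*$ has norm at most $R+\sqrt\kappa R$. The stacked vector thus satisfies
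$$\|u^*\|\le r_0. \tag{12}$$
Consequently every coordinate of $u_j(l)$ and $u_j(l+1)$ is a multiple of $\Delta_l$ in $[-8r_0,8r_0]$. There are at most $17r_0/\Delta_l\le Kr_0/(2r_l)$ such numbers, so a coordinate takes at most $\log_2(Kr_0/r_l)$ bits. This proves the storage bound for iteration $l$.

Finally, stop at the first index with $r_l\le\varepsilon$, which is at most $T_\varepsilon$. Every executed iteration has $r_l>\varepsilon$. Since $r_0/R\le K$, the bound (8) follows. ∎

**Proof of Theorem 2.** Let $F=\frac1M\sum_jF_j$ and $a^*=s^*-\nabla g(s^*)/L$. By (4), $P(a^*)=s^*$ and $F(a^*)=a^*$. By Subsection 2.3, $F$ is $(1-1/\kappa)$-Lipschitz and $\|a^*\|\le\|s^*\|+\|\nabla g(0)\|/L\le2R$.

*Phase I.* If $\varepsilon_1<R$, then (8) with accuracy $\varepsilon_1=K^6\varepsilon$ shows that Algorithm 1 uses at most $n\log_2(R/\varepsilon)$ bits. Since $\beta\alpha=1/L$, we have $a^*=(1-\beta)s^*+\beta u^*$. Lemma 3 and $0<\beta\le2$ give
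$$\|a_j-a^*\|\le\varepsilon_1+14\varepsilon_1+\sqrt n\,\delta\le\eta.$$
If $\varepsilon_1=R$, the bound $\|a_j-a^*\|\le\eta$ holds because $a_j=0$.

*The unrestricted process.* Consider Phase III with exact sums and no skipped updates, and let $d_k$ be the value of $\|a-a^*\|^2$ after $k$ steps. Given $a$ and $i$, the number (9) has mean $F(a)^{(i)}$ and variance at most $\delta^2/(4M)+\delta^2/4\le\delta^2/2$. Therefore
$$\mathbb E[d_{k+1}\mid\text{past}]\le\Big(1-\frac1n\Big)d_k+\frac1n\|F(a)-a^*\|^2+\frac{\delta^2}2\le\Big(1-\frac1{n\kappa}\Big)d_k+\frac{\delta^2}2. \tag{13}$$
Put $b=n\kappa\delta^2/2=\varepsilon^2/50$. Then $\mathbb E\,d_{T'}\le\eta^2\exp(-T'/(n\kappa))+b\le2b$. Markov's inequality gives $\Pr(d_{T'}>\varepsilon^2)\le1/25$.

By (13), $d_k+(T'-k)\delta^2/2$ is a nonnegative supermartingale for $0\le k\le T'$. Its initial value is at most $\eta^2+b(1+\ln(\eta^2/b))\le2\eta^2$. The maximal inequality gives $\Pr(\max_kd_k>49\eta^2)\le2/49$. Hence, with probability greater than $0.9$,
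$$d_{T'}\le\varepsilon^2\qquad\text{and}\qquad\max_{k\le T'}d_k\le49\eta^2. \tag{14}$$

*Implementation.* Use scalar residues with mesh $\delta$ and modulus $K'=\lfloor30M\eta/\delta\rfloor+1$. Since $\eta/\delta\le80K^6\sqrt{n\kappa}$, we have $\log K'=O(\log K)$.

In Phase II, the root broadcasts the residue of one coordinate at a time. Each agent decodes it from its own coordinate, which is within $2\eta$. The partly overwritten vectors stay within $\sqrt2\,\eta$ of $a^*$, and so have norm at most $114R$.

In a step of Phase III, the root broadcasts $i$. Each agent makes one gradient call and keeps only the residue of $\operatorname{SR}(F_j(a)^{(i)})$. These residues are added along the tree. The root takes as the sum the number with the resulting residue that is nearest to $Ma^{(i)}$. It evaluates (9) and broadcasts the increment of $a^{(i)}$, which always has $O(\log K)$ bits.

If $\|a-a^*\|\le7\eta$, the true sum differs from $Ma^{(i)}$ by at most
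$$M(\|F(a)-a\|+\delta)\le15M\eta<K'\delta/2,$$
so it is decoded correctly. Such an $a$ also has norm at most $2R+7\eta\le114R$. By induction, on the event (14) the implemented process coincides with the unrestricted one. Its output then satisfies $\|P(a)-s^*\|\le\varepsilon$.

*Cost.* Phases II and III take $T'=O(n\kappa\log K)$ gradient calls and at most $nM+3MT'$ rounds. In every run, an agent stores $O(\log K)$ bits together with a point of $\delta\mathbb Z^n$ of norm at most $114R$. The cubes of side $\delta$ centered at these points have disjoint interiors and lie in the ball of radius $115R$. The unit ball has volume at most $(2\pi\mathrm e/n)^{n/2}$, so the number of points is at most
$$\Big(\sqrt{\frac{2\pi\mathrm e}{n}}\,\frac{115R}{\delta}\Big)^n\le\Big(\frac{2^{12}\sqrt\kappa R}{\varepsilon}\Big)^n.$$
Storing the index of the point gives (10). ∎

**Proof of Theorem 3.** All agents are given the same function $f$.

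If $\kappa<4$, take $f(s)=\frac\mu2\|s-c\|^2$ with $c$ uniform in the ball of radius $R$. For each seed, agent 1 has at most $2^B$ possible outputs. Hence $0.9\le2^B(\varepsilon/R)^n$, which implies (11).

Now let $\kappa\ge4$. We use the classical device of changing a function where it is never queried [21], and combine it with a count of all the points that can be queried.

*A perturbation.* Let $\mathbf e$ be the first coordinate vector, and define
$$\varphi(y)=\tfrac1{16}\,y^{(1)}\max\{1-\|y\|^2,0\}^2.$$
This function is continuously differentiable, vanishes with its gradient for $\|y\|\ge1$, and has $\nabla\varphi(0)=\mathbf e/16$. For $\|y\|<1$,
$$16\nabla^2\varphi(y)=-4(1-\|y\|^2)\big(\mathbf e y^{\rm T}+y\mathbf e^{\rm T}+y^{(1)}I\big)+8y^{(1)}yy^{\rm T}.$$
The norm of this matrix is at most $12\|y\|-4\|y\|^3\le8$. Thus $\psi_\pm(y)=\frac12\|y\|^2\pm\varphi(y)$ are $\frac12$-strongly convex and $\frac32$-smooth. By symmetry, their minimizers are $\mp t\mathbf e$ for some $t>0$. Since $\|\nabla\psi_\pm(0)\|=1/16$, we have $1/24\le t\le1/8$.

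*The family of problems.* Put $\lambda=32\varepsilon$ and $\Lambda=\operatorname{diag}(\lambda,2\lambda/\sqrt\kappa,\dots,2\lambda/\sqrt\kappa)$. For $\|c\|\le R/2$, let
$$f_{c,\pm}(s)=2\mu\lambda^2\,\psi_\pm\big(\Lambda^{-1}(s-c)\big).$$
We have $2\mu\lambda^2\Lambda^{-2}=\operatorname{diag}(2\mu,L/2,\dots,L/2)$ and $2\mu\le L/2$, so Assumption 1 holds. The minimizers $c\mp\lambda t\mathbf e$ are more than $2\varepsilon$ apart and have norm at most $R/2+4\varepsilon\le R$. They therefore lie in $S_0$, and smoothness gives $\|\nabla f_{c,\pm}(0)\|\le LR$. So Assumption 3 holds as well. The gradients of $f_{c,+}$ and $f_{c,-}$ agree outside the ellipsoid $\mathcal E_c=\{s:\|\Lambda^{-1}(s-c)\|<1\}$.

Choose a maximal set $\mathcal C$ in the ball of radius $R/2$ such that $\|\Lambda^{-1}(c-c')\|\ge2$ for distinct $c,c'\in\mathcal C$. The ellipsoids $\mathcal E_c$, $c\in\mathcal C$, are disjoint, and their doubles cover that ball. Comparing volumes gives
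$$|\mathcal C|\ge\frac{(R/2)^n}{2\lambda\,(4\lambda/\sqrt\kappa)^{n-1}}=2\Big(\frac R{256\varepsilon}\Big)^n\kappa^{(n-1)/2}. \tag{15}$$

*Counting queries.* Fix the seed. A query is determined by the agent, the slot and the memory. Hence all queries, on all problems, lie in one set of at most $MT2^B$ points.

Suppose that $MT2^B\le|\mathcal C|/2$. Then at least half of the ellipsoids contain no such point. For each corresponding $c$, the runs on $f_{c,+}$ and $f_{c,-}$ are identical, so the output fails on at least one of them. Averaging over $c$, the sign and the seed gives failure probability at least $1/4$, a contradiction. Thus $MT2^B>|\mathcal C|/2$, and (15) yields (11). ∎

## 4 Conclusion

For smooth strongly convex problems with a common set constraint and a known scale, accelerated linear convergence over an undirected graph needs only one stored vector whose length grows with the accuracy. No restriction on the condition number is required. For randomized algorithms with polynomially many gradient calls, the worst-case storage is $n\log_2(\sqrt\kappa R/\varepsilon)$ bits, up to $O(1)$ bits per coordinate and an additive logarithmic term.

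The constants have not been optimized, and no simulations are reported. In particular, (8) falls below the size of two vectors only at high accuracy. Whether (10) can be attained deterministically, or without the additional cost of the final phase, is left open.

## Appendix A

**Proof of Lemma 2.** Membership in $\Delta\mathbb Z^{Mn}$ follows from (6) by induction. Since $\bar W$ is symmetric and $Q_\Delta$ is odd, the rounded terms cancel in pairs when (6) is summed over $j$. Hence $Jq(t)=tJy/N$.

Write (6) as
$$q(t+1)=\big((I+\bar W)\otimes I_n\big)q(t)-q(t-1)+\xi(t),\qquad\|\xi(t)\|\le M\sqrt{Mn}\,\Delta.$$
On the range of $\Pi$, each eigenvalue of this symmetric matrix equals $2\cos\theta$ with $0<\cos\theta\le(1+\rho_0)/2$. Thus $\sin^2\theta\ge1-\cos\theta\ge1/(2\chi)$. The homogeneous scalar recurrence with initial values $0,1$ has solution $\sin(t\theta)/\sin\theta$, whose modulus is at most $\sqrt{2\chi}\le N/10$. Superposition gives
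$$\|\Pi q(t)\|\le\frac N{10}\Big(\frac{\|\Pi y\|}N+NM\sqrt{Mn}\,\Delta\Big)=\frac{\|\Pi y\|+E\Delta}{10}.\qquad∎$$

To prove Lemma 3, we first show that a step without rounding contracts a Lyapunov function, and then bound the effect of rounding. We use throughout that
$$\tau\le\tfrac12,\qquad\alpha L=\tfrac12\sqrt\kappa,\qquad\kappa\tau^2=\alpha L\tau=\alpha^2\mu L=\tfrac14.$$
Define
$$H(x)=\sum_{j=1}^M\Big(g_j(x_j)-\frac\mu2\|x_j\|^2\Big),\qquad D(x)=H(x)-H(s^*)-\langle\nabla H(s^*),x-s^*\rangle.$$
Both functions are convex and $L$-smooth. Moreover $D\ge0=D(s^*)$, and (2) gives $\|\nabla D\|^2\le2LD$. Note that $u^*=(1-\tau)s^*-\alpha J\nabla H(s^*)$.

Let $\mathcal A(p)=\{q:Jq=Jp,\ \|\Pi q\|\le\|\Pi p\|/10\}$. An *ideal step* from a triple $(s,x,v)$ with $Jv=0$ is any choice of
$$\begin{aligned}&p=(1-\tau)s-\alpha\nabla H(x)-v,\qquad u'\in\mathcal A(p),\qquad s'=P(u'),\qquad v'=v+p-u',\\&x'\in\mathcal A\big((1-\tau)x+\tau s'+\tau(1-\tau)(s'-s)\big).\end{aligned} \tag{16}$$
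With a triple $(s,x,v)$ associate
$$e=s-s^*,\qquad w=\frac{J(x-\tau s)}{1-\tau},\qquad V=\|Je\|^2+\frac2\mu D(w),$$
$$X=\frac{\|\Pi x\|}\tau,\qquad Y=\|\Pi(v+\alpha\nabla H(w))\|,\qquad Z=\|\Pi s\|,$$
and set $\Psi=(V+X^2+Y^2+8Z^2)^{1/2}$. Primes denote the same quantities for $(s',x',v')$.

**Lemma 4.** Under Assumption 1, every ideal step satisfies $\Psi'^2\le(1-\tau)\Psi^2$.

*Proof.* Put
$$d=\nabla D(x),\qquad A=\|J(s'-s)\|,\qquad C=\alpha\|\nabla H(w)-\nabla H(x)\|,\qquad U=\|\Pi u'\|.$$
We have $u'-u^*=(1-\tau)Je-\alpha Jd+\Pi u'$. By (1) and (4),
$$\|Je'\|^2+\|\Pi e'\|^2\le(1-\tau)\langle Je',Je\rangle-\alpha\langle Je',d\rangle+\langle\Pi e',\Pi u'\rangle.$$
Use $\langle\Pi e',\Pi u'\rangle-\|\Pi e'\|^2\le U^2/4$ and $2\langle Je',Je\rangle=\|Je'\|^2+\|Je\|^2-A^2$ to obtain
$$(1+\tau)\|Je'\|^2\le(1-\tau)(\|Je\|^2-A^2)-2\alpha\langle Je',d\rangle+\tfrac12U^2. \tag{17}$$

By (16), $w'=Jx+\tau J(s'-s)=(1-\tau)w+\tau Js'$. Consequently
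$$\|w'-x\|^2=\tau^2(A^2+X^2),\qquad w'-x=(1-\tau)(w-x)+\tau(s^*-x)+\tau Je'. \tag{18}$$
Inequality (2) and convexity give
$$\begin{aligned}D(w')&\le D(x)+\langle d,w'-x\rangle+\tfrac L2\|w'-x\|^2,\\ D(x)+\langle d,w-x\rangle&\le D(w)-\frac{C^2}{2L\alpha^2},\\ D(x)+\langle d,s^*-x\rangle&\le0.\end{aligned}$$
Combining these with (18) and multiplying by $2/\mu$ yields
$$\frac2\mu D(w')\le(1-\tau)\Big(\frac2\mu D(w)-4C^2\Big)+2\alpha\langle Je',d\rangle+\tfrac14(A^2+X^2). \tag{19}$$
Add (17) and (19). The inner products cancel, and $\tau\le1/2$ gives
$$V'\le(1-\tau)V-\tfrac14A^2-2C^2+\tfrac14X^2+\tfrac12U^2. \tag{20}$$

Next consider the disagreement terms. From (16),
$$\begin{aligned}\Pi p&=(1-\tau)\Pi s-\Pi(v+\alpha\nabla H(w))+\alpha\Pi(\nabla H(w)-\nabla H(x)),\\ v'+\alpha\nabla H(w')&=(1-\tau)s-u'+\alpha(\nabla H(w')-\nabla H(x)).\end{aligned}$$
Also $Z'\le\|P(u')-P(Ju')\|\le U$, because $P(Ju')$ has identical blocks. Together with (18) and the definition of $x'$, these facts give
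$$U\le\frac{Z+Y+C}{10},\qquad Y'\le Z+U+\frac{\sqrt{A^2+X^2}}4,\qquad X'\le\frac{X+2U+Z}{10}.$$
By the Cauchy–Schwarz inequality,
$$U^2\le0.03(Z^2+Y^2+C^2),\qquad Y'^2\le3Z^2+3U^2+\tfrac3{16}(A^2+X^2),\qquad X'^2\le0.06(X^2+U^2+Z^2).$$
Adding $X'^2+Y'^2+8Z'^2$ to (20), we find
$$\begin{aligned}\Psi'^2&\le(1-\tau)V-2C^2+0.5X^2+3.06Z^2+12U^2\\&\le(1-\tau)V+0.5X^2+0.36Y^2+3.42Z^2.\end{aligned}$$
Since $1-\tau\ge1/2$, the last expression is at most $(1-\tau)\Psi^2$. ∎

**Lemma 5.** Under Assumption 1, if $s,x,v$ are changed by vectors of norms $h_s,h_x,h_v$, then $\Psi$ changes by at most $6h_s+5\sqrt\kappa\,h_x+h_v$.

*Proof.* By (2) and $\|\nabla D\|^2\le2LD$,
$$D(w+\xi)\le\Big(\sqrt{D(w)}+\sqrt{L/2}\,\|\xi\|\Big)^2.$$
Hence $\sqrt{2D/\mu}$ is $\sqrt\kappa$-Lipschitz. The vector $w$ changes by at most $2h_x+2\tau h_s$. Now $\Psi$ is the Euclidean norm of $(\|Je\|,\sqrt{2D(w)/\mu},X,Y,\sqrt8Z)$, and these entries change by at most
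$$h_s,\qquad2\sqrt\kappa\,h_x+h_s,\qquad2\sqrt\kappa\,h_x,\qquad h_v+\sqrt\kappa\,h_x+\tfrac12h_s,\qquad3h_s,$$
respectively. Summing these bounds proves the claim. ∎

**Proof of Lemma 3.** Lemma 2 and (7c) give $Jv(l)=0$ for all $l$. Let $\Psi_l$ be the value of $\Psi$ at $(s(l),x(l),v(l))$.

*Step 1: $\Psi_l\le r_l$.* By Assumption 3 and (2),
$$\Psi_0^2\le MR^2(1+\kappa+\kappa/4)\le r_0^2.$$
Suppose that $\Psi_l\le r_l$, and put $\sigma=E\Delta_l\le r_l/(32\kappa)$. The rounding $Q_{N\Delta_l}$ moves a stacked vector by at most $N\sqrt{Mn}\,\Delta_l\le\sigma/10$. For $q=\operatorname{Mix}_{\Delta_l}(y)$ and any $p$, Lemma 2 gives
$$\operatorname{dist}(q,\mathcal A(p))^2=\|J(y-p)\|^2+\max\Big\{\|\Pi q\|-\frac{\|\Pi p\|}{10},0\Big\}^2\le\Big(\|y-p\|+\frac\sigma{10}\Big)^2. \tag{21}$$

Hence there is $u'\in\mathcal A(p(l))$ with $\|u(l+1)-u'\|\le\sigma/5$. The corresponding $s'$ and $v'$ in (16) satisfy
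$$\|s(l+1)-s'\|\le\sigma/5,\qquad\|v(l+1)-v'\|\le3\sigma/10.$$
Since $\tau(2-\tau)\le1$, the vector $z(l)$ is within $3\sigma/10$ of the argument of $\mathcal A$ in the second line of (16). By (21), an admissible $x'$ exists with $\|x(l+1)-x'\|\le2\sigma/5$. Lemmas 4 and 5 now give
$$\Psi_{l+1}\le\sqrt{1-\tau}\,r_l+4\sqrt\kappa\,\sigma\le\Big(1-\frac\tau2\Big)r_l+\frac\tau4r_l=r_{l+1}.$$
In particular, for every $l$ we have $\|s(l)-s^*\|\le r_l$ and $\|\Pi x(l)\|\le\tau r_l$.

*Step 2: the bounds on $x$ and $z$.* By (7d),
$$z(l)-s^*=(1-\tau)(x(l)-s^*)+\zeta_l,\qquad\|\zeta_l\|\le3\tau r_l+\sigma/10\le3.1\tau r_l.$$
We have $Jx(l+1)=Jz(l)$ and $5(1-\tau)+3.1\tau\le5(1-\tau/4)$. Starting from $\|x(0)-s^*\|\le r_0$, induction gives $\|J(x(l)-s^*)\|\le5r_l$. Therefore $\|x(l)-s^*\|\le6r_l$, and the last display gives $\|z(l)-s^*\|\le6r_l$.

*Step 3: the bounds on $p$, $y$ and $u$.* Omit the index $l$ from the vectors. Since $Jv=0$,
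$$p-u^*=(1-\tau)e-\alpha(\nabla H(x)-\nabla H(w))-\alpha J\nabla D(w)-\Pi(v+\alpha\nabla H(w)).$$
The vector $x-w=\Pi x+\frac\tau{1-\tau}J(s-x)$ has norm at most $13\tau r_l$. Also $\alpha\|\nabla D(w)\|\le\alpha\sqrt{\mu L}\,r_l=r_l/2$. Thus
$$\|p(l)-u^*\|\le\Big(1+\frac{13}4+\frac12+1\Big)r_l=5.75\,r_l.$$
Because $\Pi u^*=0$, every $u'\in\mathcal A(p(l))$ satisfies the same bound. The vectors $y(l)$ and $u(l+1)$ are within $\sigma/5\le r_l/160$ of $p(l)$ and of such a $u'$, respectively. Both are therefore within $6r_l$ of $u^*$.

Finally, $6r_l\le7r_{l+1}$ since $1-\tau/4\ge7/8$, which gives the bound on $u(l)$ for $l\ge1$. For $l=0$ it follows from (12), which uses only Assumptions 1 and 3. ∎
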